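\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A note on the size of uniqueness proofs\\ for the Diversity Owen value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Shan and Sun (2025) repair the uniqueness proofs for two axiomatizations of the Diversity Owen value, one by fairness and one by balanced contributions. We ask how many single instances of these axioms are needed to fix the payoffs of one given game when the other axioms hold in full. Let $n$ players form communities of sizes $b_1,\dots,b_m$, each larger than its quota, and let the game be generic. The least number of fairness equations then lies between $\frac12\sum_k(b_k-1)^2$ and $4\sum_k(b_k-1)^2$. The equations must involve at least $n-m$ games. With the null player out axiom $2n+4$ games suffice, and on the original player set $O(n\log n)$ games suffice. These upper bounds hold for every game and do not assume additivity. By contrast, if a quota is at most half the size of its community, a proof that settles one game at a time needs a number of games exponential in that size, and so does every proof from balanced contributions. We also find the least number of balanced contributions equations within a factor of eight.

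\bigskip
\noindent{\bf Keywords}: Diversity Owen value; Shapley value; Fairness; Balanced contributions; Lower bound

\medskip
\noindent{\bf AMS subject classification:} 91A12

\noindent{\bf JEL classification:} C71
\end{abstract}

\section{Introduction, definitions and notation}

The Diversity Owen value of \citet{BealB} is axiomatized by \citet{BealA} through fairness and through balanced contributions. \citet{He} observe that the first uniqueness proof does not always produce enough independent equations, and they repair both proofs with the help of an outside null player. This note determines, up to constant factors, how many equations are enough for a generic game.

Players come from an infinite universe. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. A TU-game on a finite set $N$ is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It has a unique expansion $v=\sum_{T\neq\emptyset}\Delta_T(v)u_T$ in unanimity games, whose coefficients are its \emph{dividends}. Player $i$ is \emph{null} if no coalition with a nonzero dividend contains $i$. Players $i,j$ are \emph{symmetric} if $v$, or equivalently its dividends, are invariant under the transposition $\tau_{ij}$.

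A \emph{game with diversity constraints} is a tuple $\Gamma=(N,v,\B,d)$. Here $\B=(B_1,\dots,B_m)$ partitions $N$ into numbered \emph{communities} of sizes $b_k=|B_k|$, with \emph{quotas} $1\le d_k\le b_k$. The class of all such games is $GD$, and $n=|N|$. A coalition $T$ is \emph{diverse} if $|T\cap B_k|\ge d_k$ for all $k$. The game $v^d$ agrees with $v$ on diverse coalitions and is zero elsewhere. We call $v$ \emph{diverse} if $v=v^d$; equivalently, only diverse coalitions have nonzero dividends. The members of $B_k$ are \emph{out} if $k$ belongs to
\[
J=\{k: d_k<b_k\}.
\]
For a nonempty finite set $S$ of players put
\[
\delta^k_S(\Gamma)=\sum_{T\subseteq N:\;T\cap B_k=S}\Delta_T(v^d),\qquad \delta_S(\Gamma)=\sum_{k=1}^m\delta^k_S(\Gamma).
\]
Thus $\delta_S(\Gamma)=0$ unless $S$ lies inside one community. The \textbf{Diversity Owen value} is the value of \citet{Owen} applied to $v^d$. As each diverse coalition meets all communities,
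\[
DOw_i(\Gamma)=\frac1m\sum_{S\ni i}\frac{\delta_S(\Gamma)}{|S|}.
\]
For $m=1$ and $d_1=1$ this is the Shapley value.

The following axioms concern a value $f$ on $GD$. Arguments that stay fixed are omitted, and $\Gamma-j$ is the subgame without $j$.

\textbf{Efficiency (E).} The payoffs add up to $v(N)$.

\textbf{Equality through Diversity (ED).} All communities receive the same total.

\textbf{Fairness through Diversity (FD).} A change of $v$ changes all community totals by the same amount.

\textbf{Independence from Non-Diverse Coalitions (INDC).} $f(v)=f(w)$ whenever $v^d=w^d$.

\textbf{Null Player Out for Preserving-Diversity Games (NPOPD).} Deleting a null out player from a diverse game does not affect the other payoffs.

\textbf{Null Player for Diverse Games (ND).} Null players of a diverse game receive zero.

\textbf{Null Game (NG).} $f(\mathbf 0)=0$.

\textbf{Fairness within Component (FwC).} If two members $i,j$ of one community are symmetric in $w-w'$, then
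\begin{equation}\label{fair}
f_i(w)-f_j(w)=f_i(w')-f_j(w').
\end{equation}

\textbf{Balanced Contributions for out players (BC).} If $i,j$ are out players of one community in a diverse game $\Gamma$, then
\begin{equation}\label{bc}
f_i(\Gamma)-f_i(\Gamma-j)=f_j(\Gamma)-f_j(\Gamma-i).
\end{equation}

The conjunction of \textbf{BC} and \textbf{NG} is the axiom \textbf{IBCOPPD$^-$} of \citet{He}. The known characterizations are as follows.

\begin{theorem}[\citealp{BealA,He}]\label{known1}
$DOw$ is the only value on $GD$ that satisfies \textbf{FwC} together with either of the lists
\[
\textup{(a)}\ \ \mathbf{E},\ \mathbf{FD},\ \mathbf{INDC},\ \mathbf{NPOPD};\qquad\quad
\textup{(b)}\ \ \mathbf{E},\ \mathbf{FD},\ \mathbf{INDC},\ \mathbf{ND}.
\]
\end{theorem}

\begin{theorem}[\citealp{BealA,He}]\label{known2}
$DOw$ is the only value on $GD$ that satisfies \textbf{BC} together with the list
\[
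\textup{(c)}\ \ \mathbf{E},\ \mathbf{ED},\ \mathbf{INDC},\ \mathbf{NG}.
\]
\end{theorem}

A \emph{fairness equation} is one instance of \eqref{fair}, with specified games and players. A \emph{contribution equation} is one instance of \eqref{bc}. The games may be any members of $GD$. A set of equations \emph{determines} $\Gamma$ under a list of axioms if $f(\Gamma)=DOw(\Gamma)$ for every value $f$ that satisfies these equations and satisfies the listed axioms on all of $GD$. The payoffs of the auxiliary games need not be determined. Since \textbf{E} and \textbf{NPOPD} imply \textbf{ND} \citep[Lemma 1]{He}, a set that determines $\Gamma$ under (b) does so under (a).

We call $\Gamma$ \emph{generic} if the worths of its diverse coalitions are linearly independent over $\mathbb Q$. For fixed $N,\B,d$, almost every game is generic. Our upper bounds hold for all games and our lower bounds for generic games.

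Theorem~\ref{equations} shows that a community with out players needs a quadratic number of fairness equations, whatever its quota. Theorem~\ref{games} shows that linearly many games are necessary when all players are out, that linearly many suffice under (a), and that $O(n\log n)$ suffice under (b). We do not know whether the logarithm can be removed. Theorem~\ref{stepwise} gives an exponential lower bound, for quotas up to one half, on inductions like those of \citet{He}. Theorem~\ref{balanced} treats balanced contributions. For example, take a generic game with one community of $30$ players and quota $1$. The least number of fairness equations is between $421$ and $3277$, and under (a) the least number of games is between $29$ and $64$. A game-by-game induction needs more than $10^8$ games, and more than $4\cdot10^9$ contribution equations are needed.

The closest earlier result that we know is due to \citet{Neyman}. He shows that Shapley's axioms, including additivity, characterize the value on the additive group generated by the subgames of a single game. For a generic game this group has rank $2^n-1$. \citet{Nizri} explain a Shapley allocation by splitting the game into simpler games. \citet{Peters} count the axiom instances needed to justify a voting outcome, and obtain lower bounds by linear algebra. Fairness goes back to \citet{Brink} and balanced contributions to \citet{Myerson}. We use the potential of \citet{Hart}, the observation of \citet{Casajus} that fairness leads to additivity once there are three players, and the outside players of \citet{He}.

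All our lower bounds rest on the following source of examples.

\begin{lemma}\label{perturb}
Let $g$ be a value on $GD$ whose community totals are all zero, and suppose that $g_i(\Gamma)$ depends only on $i$ and the list of arrays $(\delta^1(\Gamma),\dots,\delta^m(\Gamma))$. Then $DOw+g$ satisfies all axioms in \textup{(a)}, \textup{(b)} and \textup{(c)}. It satisfies a fairness or contribution equation if and only if $g$ does.
\end{lemma}

\begin{proof}
The community totals are those of $DOw$, which gives \textbf{E}, \textbf{ED} and \textbf{FD}. The arrays depend only on $v^d$, and they do not change when a null out player leaves a diverse game. This gives \textbf{INDC} and \textbf{NPOPD}, hence \textbf{ND} and \textbf{NG}. Finally, \eqref{fair} and \eqref{bc} are linear in $f$ and hold for $DOw$.
\end{proof}

\section{On Theorem \ref{known1}: the number of equations}

\begin{theorem}\label{equations}
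\textup{(i)} Under \textup{(a)} or \textup{(b)}, every $\Gamma\in GD$ is determined by at most
\[
\sum_{k\in J}(b_k-1)(4b_k-7)+\sum_{k\notin J}(b_k-1)
\]
fairness equations between diverse games with the same $N,\B,d$.

\textup{(ii)} A set of fairness equations that determines a generic $\Gamma$ under \textup{(a)} or \textup{(b)} has at least $\frac12\sum_{k\in J}(b_k-1)^2$ members. This remains true if additivity, $f(w+w')=f(w)+f(w')$, is added to the list.
\end{theorem}

\subsection{A uniqueness proof of quadratic size}

The following conventions apply to all upper bounds for fairness. Let $f$ satisfy (b), and put $g=f-DOw$ and $g_{ij}=g_i-g_j$. By \textbf{INDC} we may assume that $v$ belongs to the space $V$ of diverse games for $N,\B,d$. Fix a community $B$ of size $b$. By \textbf{ND} we have $f(\mathbf 0)=0$, so \textbf{FD} and \textbf{E} give each community $w(N)/m$ in the game $w$. Hence, for $w\in V$,
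\begin{equation}\label{basic}
\sum_{i\in B}g_i(w)=0,\qquad g_i(w)=0\ \text{ if $i$ is null in $w$}.
\end{equation}
Permutations of $B$ act on $V$. For $S\subseteq B$, let $V[S]$ be the subspace in which all members of $S$ are symmetric. A fairness equation now reads $g_{ij}(w)=g_{ij}(w')$, where $w-w'\in V[i,j]$. With $w'=\mathbf 0$ it says that $g_{ij}(w)=0$.

Let $w_{-j}$ be the game obtained from $w$ by erasing the dividends of the coalitions that contain $j$, and let $w^j=w-w_{-j}$. Define $\widehat w$ by $\Delta_T(\widehat w)=\Delta_T(w)/|T\cap B|$ for diverse $T$. This is a version of the potential of \citet{Hart}, and
\begin{equation}\label{hat}
\sum_{j\in B}\widehat w^{\,j}=w.
\end{equation}

The next lemma extends the exchange of two players used by \citet[Theorem 3, Case 3]{He}.

\begin{lemma}\label{exchange}
Let $o,a\in B$ be distinct, let $Y\subseteq B\setminus\{o,a\}$, and let $w\in V[Y]$. There is $Q\in V[Y+a]$ with $Q-w\in V[o,a]$, such that every coalition with a nonzero dividend in $Q$ avoids $o$ and meets $Y+a$. Two members of $B\setminus(Y+o+a)$ who are symmetric in $w$ are symmetric in $Q$.
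\end{lemma}

\begin{proof}
Put $\Delta_T(Q)=0$ if $T$ contains $o$ or misses $Y+a$. Otherwise, move $T$ by a permutation of $Y+a$ to a coalition $T'\ni a$, and put
$\Delta_T(Q)=\Delta_{T'}(w)-\Delta_{\tau_{oa}T'}(w)$.
The choice of $T'$ does not matter because $w\in V[Y]$. If $a\in T$ and $o\notin T$, then both $T$ and $\tau_{oa}T$ have dividend $-\Delta_{\tau_{oa}T}(w)$ in $Q-w$. So $Q-w\in V[o,a]$. The other assertions are immediate from the definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{equations}\textup{(i)}]
If the quota of $B$ is $b$, then $v\in V[B]$, and $b-1$ equations together with \eqref{basic} give $g_i(v)=0$ on $B$. Otherwise $b\ge2$. Fix $p\in B$. By \eqref{basic}, it is enough to derive $g_{ip}(v)=0$ from $4b-7$ equations for each $i\in B-p$.

Lemma~\ref{exchange} with $Y=\emptyset$ gives $x\in V$ with $x-v\in V[i,p]$, whose dividends lie on coalitions that contain $i$ and avoid $p$. Let $w=\widehat x$. List $B-p$ as $j_1=i,j_2,\dots,j_{b-1}$, and put $s_r=w^{j_1}+\dots+w^{j_r}$. Then $s_1=w$, and $s_{b-1}=x$ by \eqref{hat}. For $2\le r\le b-1$ and $j=j_r$ define
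\[
c_r=s_{r-1}+\tau_{jp}\big((s_{r-1})^{j}\big),\qquad c_r'=c_r+w^{j}.
\]
Since $p$ is null in $s_{r-1}$ and in $w$, and since the dividends of $w^j$ lie on coalitions containing $i$ and $j$,
\[
c_r\in V[j,p],\qquad c'_r-c_r=w^j\in V[i,j],\qquad c'_r-w=c_r-w_{-j}\in V[j,p].
\]
The three corresponding equations give
\begin{equation}\label{step}
g_{ip}(c'_r)=g_{ij}(c'_r)+g_{jp}(c'_r)=g_{ij}(c_r)+g_{jp}(w)=g_{ip}(c_r)+g_j(w).
\end{equation}
The dividends of $c_r-s_{r-1}=c'_r-s_r$ lie on coalitions containing $i$ and $p$, so this game is in $V[i,p]$. Put $c'_1=w$ and $c_b=v$. Then $g_{ip}(c_{r+1})=g_{ip}(c'_r)$ is a fairness equation for $1\le r\le b-1$. Combining these equations with \eqref{step} and \eqref{basic}, we get
\[
g_{ip}(v)=\sum_{j\in B-p}g_j(w)=0 .
\]
We have used $3(b-2)+(b-1)=4b-7$ equations.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{equations}\textup{(ii)}]
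Suppose that $L$ fairness equations determine $\Gamma$ under (a) and additivity. We first turn this into a linear identity, and then count dimensions player by player.

Let $\Omega$ be the space of finitely supported real arrays indexed by the pairs $(i,S)$, where $S$ is a finite set of players and $i\in S$. Let $\Omega_0$ consist of the arrays whose entry at $(i,S)$ depends only on $S$. For a game $\Gamma'$ and a player $i$, let $\xi_i(\Gamma')\in\Omega$ have entry $\delta_S(\Gamma')$ at $(i,S)$ for every $S\ni i$, and zeros elsewhere. The sum of $\xi_i(\Gamma')$ over a community of $\Gamma'$ lies in $\Omega_0$. If equation $e$ concerns the players $i,j$ and the games $\Gamma',\Gamma''$, put
\[
r_e=\xi_i(\Gamma')-\xi_j(\Gamma')-\xi_i(\Gamma'')+\xi_j(\Gamma'').
\]
The array $\delta(\Gamma')-\delta(\Gamma'')$ is invariant under $\tau_{ij}$. Hence
\begin{equation}\label{level}
\sum_{(l,S):\,|S|=t}r_e(l,S)=0\qquad\text{for every }t.
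\end{equation}

Let $\Lambda:\Omega\to\mathbb R$ be $\mathbb Q$-linear and vanish on $\Omega_0$ and on all $r_e$. Put $g_i(\Gamma')=\Lambda(\xi_i(\Gamma'))$. The value $DOw+g$ is additive, and by Lemma~\ref{perturb} it satisfies (a) and the $L$ equations. So $\Lambda(\xi_l(\Gamma))=0$ for all $l\in N$. As $\Lambda$ was arbitrary,
\begin{equation}\label{certificate}
\xi_l(\Gamma)=\sum_e q_{e,l}\,r_e+\omega^l\qquad\text{with } q_{e,l}\in\mathbb Q,\ \omega^l\in\Omega_0 .
\end{equation}

Let $N_0=\bigcup_{k\in J}B_k$. In $\mathbb R^{N_0}$ consider the vectors $q_e=(q_{e,l})_{l\in N_0}$ and $\omega_S=(\omega^l_S)_{l\in N_0}$, and write $\one_S$ for the indicator of $S\cap N_0$. For each player $i$ of the universe, let $A_i\subseteq\mathbb R^{N_0}$ be spanned by $\one_{\{i\}}$ and by the $q_e$ for which equation $e$ concerns $i$. Each equation concerns two players, so
\begin{equation}\label{upperdim}
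\sum_i\dim A_i\le 2L+|N_0| .
\end{equation}
For $t\ge1$, let $C_t$ be spanned by the vectors that lie in $A_i$ for at least $t$ players $i$. These spaces decrease with $t$ and are eventually zero. Extending bases from large $t$ downwards, we obtain a basis of $C_1$ in which, for each $t$, at least $\dim C_t$ members lie in at least $t$ of the $A_i$. Each $A_i$ contains at most $\dim A_i$ members of this basis. Therefore
\begin{equation}\label{lowerdim}
\sum_{t\ge1}\dim C_t\le\sum_i\dim A_i .
\end{equation}

The entries at $(i,S)$ in \eqref{certificate} give $\delta_S(\Gamma)\one_{\{i\}}=\sum_e r_e(i,S)q_e+\omega_S$, and $r_e(i,S)=0$ unless $e$ concerns $i$. So $\omega_S\in A_i$ for all $i\in S$, whence $\omega_S\in C_{|S|}$. Adding the entries with $|S|=t$ in \eqref{certificate} and using \eqref{level}, we find
\begin{equation}\label{member}
\sum_{|S|=t}\delta_S(\Gamma)\one_S=t\sum_{|S|=t}\omega_S\in C_t .
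\end{equation}
The space $C_t$ is a sum of intersections of spaces with rational bases, so it is defined by rational linear equations. The left side of \eqref{member} is a rational linear function of the worths of the diverse coalitions. Since $\Gamma$ is generic, that left side lies in $C_t$ for \emph{every} diverse game with the same $N,\B,d$.

Take the diverse game $u_N-u_{N-j}$, where $j\in B_k$ and $k\in J$. Its only nonzero numbers $\delta_S$ are $\delta_{B_k}=1$ and $\delta_{B_k-j}=-1$. Thus $\one_{B_k}\in C_{b_k}$ and $\one_{B_k-j}\in C_{b_k-1}$, and so $C_t\supseteq\mathbb R^{B_k}$ for $t\le b_k-1$. The communities are disjoint, so \eqref{upperdim} and \eqref{lowerdim} yield
\[
2L+\sum_{k\in J}b_k\ \ge\ \sum_{k\in J}\big(b_k(b_k-1)+1\big).
\]
This says that $2L\ge\sum_{k\in J}(b_k-1)^2$.
\end{proof}

When additivity is available, the constant $\frac12$ is asymptotically exact.

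\begin{corollary}
Let $\Gamma$ be generic, with $d_k<b_k$ for all $k$. If additivity is added to \textup{(a)} or \textup{(b)}, the least number of fairness equations that determine $\Gamma$ lies between $\frac12\sum_k(b_k-1)^2$ and $\frac12\sum_kb_k(b_k-1)$.
\end{corollary}

\begin{proof}
Only the upper bound remains. Let $w=\widehat v$. For distinct $i,j\in B$ we have $w-w_{-i}-w_{-j}\in V[i,j]$. With additivity and \eqref{basic}, one equation gives $g_i(w^j)=g_j(w^i)$. This also holds trivially for $j=i$. Summing over $j\in B$ and using \eqref{hat} and \eqref{basic}, we get $g_i(v)=0$.
\end{proof}

\section{On Theorem \ref{known1}: the number of games}

The proof of Theorem~\ref{equations}(i) uses quadratically many games. We now show that the equations can share their games.

\begin{theorem}\label{games}
\textup{(i)} If a set of fairness equations determines a generic $\Gamma$ under \textup{(a)} or \textup{(b)}, then at least $\sum_{k\in J}(b_k-1)$ games occur in it.

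\textup{(ii)} Under \textup{(a)}, every $\Gamma\in GD$ is determined by $O(\sum_kb_k^2)$ fairness equations on at most $2n+4$ games.

\textup{(iii)} Under \textup{(b)}, every $\Gamma\in GD$ is determined by $O(\sum_kb_k^2)$ fairness equations on $O(\sum_kb_k\log b_k)$ diverse games with the same $N,\B,d$.

The implied constants are absolute.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{games}\textup{(i)}]
Let $K$ games occur, and let $F$ be the $\mathbb Q$-span of $v(N)$ and of the worths of their grand coalitions. Let $\lambda:\mathbb R\to\mathbb R$ be $\mathbb Q$-linear and zero on $F$. Put $g_i(\Gamma')=\lambda(DOw_i(\Gamma'))$ if the worth of the grand coalition of $\Gamma'$ is in $F$, and $g(\Gamma')=0$ otherwise. Lemma~\ref{perturb} applies, and $g$ satisfies the given equations. Hence $g(\Gamma)=0$ for every such $\lambda$, so all $DOw_i(\Gamma)$ belong to $F$.

As $\Gamma$ is generic, the $\mathbb Q$-span of these payoffs has dimension equal to the rank of $DOw$ on $V$. For $k\in J$, the vectors $DOw(u_N-u_{N-j})$, $j\in B_k$, span the vectors on $B_k$ with sum zero, whereas $DOw(u_N)$ has sum one. So $K+1\ge\dim_{\mathbb Q}F\ge1+\sum_{k\in J}(b_k-1)$.
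\end{proof}

\subsection{A linear number of games with outside players}

With many outside players, three games can carry out all the additions that a proof needs.

\begin{proof}[Proof of Theorem~\ref{games}\textup{(ii)}]
Add sufficiently many null players, called \emph{outsiders}, to each community. By \textbf{NPOPD} it is enough to show that $g_t(v)=0$ in the enlarged game for all $t\in N$. We keep the symbols $N$, $B$ and $b$ for the original players, an original community and its size.

Consider arrays $c=(c_T)_{T\subseteq N}$ such that $c_T\ne0$ only if $T$ together with one outsider of $B$ is diverse. For an outsider $\mu$ of $B$ put $\mu*c=\sum_Tc_Tu_{T+\mu}$. A \emph{register} is a game $\sum_\mu\mu*c_\mu$, where $\mu$ runs over all outsiders; we say that $\mu$ \emph{stores} $c_\mu$. An outsider who stores $0$ is null, and two outsiders of one community who store the same array are symmetric. Let $c_{-a}$ be $c$ with the entries for $T\ni a$ erased.

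For $t\in B$ define arrays $x_t$ and $w_t$ that vanish for $T\ni t$ and otherwise have entries
\[
(x_t)_T=\Delta_{T+t}(v),\qquad (w_t)_T=\frac{\Delta_{T+t}(v)}{|T\cap B|+1}.
\]
Comparing entries gives
\begin{equation}\label{arrays}
\sum_{a\in B}(w_t)_{-a}=(-x_t)+(b+1)\,w_t .
\end{equation}
Give each $t\in B$ two outsiders $t',t''$ of $B$, and define the registers
\[
P_t=t'*w_t\quad(t\in B),\qquad G_a=a''*(-x_a)+\sum_{t\in B}t'*(w_t)_{-a}\quad(a\in B).
\]
Player $a$ is null in $G_a$. The players $a,a''$ are symmetric in $v-G_a$. The players $t',a$ are symmetric in $P_t-G_a$, because each coalition with a nonzero dividend there contains both or neither. The corresponding equations give
\begin{equation}\label{bipartite}
g_a(v)=-g_{a''}(G_a),\qquad g_{t'}(P_t)-g_a(P_t)=g_{t'}(G_a).
\end{equation}

We use three more registers $R_0,R_1,R_2$, common to all communities. Evaluating both sides of \eqref{arrays} term by term takes $2b$ additions $c+c'=c''$ for each $t$. For every such addition choose two new outsiders $\mu,\nu$ of $B$. They store $c''$ and $c'$ in $R_1$, and they store $c$ and $0$ in $R_2$. For every array $c$ that is a term or a partial sum in \eqref{arrays}, choose one more new outsider $\mu_c$ of $B$, who stores $-c$ in $R_0$. All unspecified arrays are zero. Put $h(c)=-g_{\mu_c}(R_0)$.

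Suppose that $\mu$ has been assigned such an array $c$ in a register $G$ among $P_t,G_a,R_1,R_2$. Then $\mu$ and $\mu_c$ both store $c$ in $G-R_0$, while $\mu$ is null in $R_0$ and $\mu_c$ is null in $G$. One equation therefore gives $g_\mu(G)=h(c)$. The two outsiders of an addition both store $c'$ in $R_1-R_2$, so one further equation gives $h(c'')-h(c')=h(c)$. Thus \eqref{arrays} implies
\[
\sum_{a\in B}h\big((w_t)_{-a}\big)=h(-x_t)+(b+1)h(w_t).
\]
On the other hand, \eqref{basic} for the enlarged community gives $\sum_{a\in B}g_a(P_t)=-g_{t'}(P_t)$. Summing the second identity of \eqref{bipartite} over $a$, we obtain $(b+1)h(w_t)=\sum_{a\in B}h((w_t)_{-a})$. Hence $h(-x_t)=0$, and the first identity of \eqref{bipartite} gives $g_t(v)=0$.

Each community takes $O(b^2)$ equations. The games are $v,R_0,R_1,R_2$ and $P_t,G_t$ for $t\in N$.
\end{proof}

\subsection{The original player set}

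Without outsiders, a large set of symmetric players can play their part. We create such a set by repeated doubling.

We need three rules. Each takes a bounded number of equations and uses only $g(\mathbf 0)=0$ besides. For $w$ and $Q$ as in Lemma~\ref{exchange} and $x\in Y$, we have $Q-\tau_{ax}w=\tau_{ax}(Q-w)\in V[o,x]$. So three equations give
\begin{equation}\label{R}
g_{oa}(w)=g_{oa}(Q)=g_{ox}(Q)=g_{ox}(\tau_{ax}w).
\end{equation}
If $p\in B\setminus(Y+o+a)$, subtracting the same identity for $p$ in place of $o$ gives
\begin{equation}\label{T}
g_{op}(w)=g_{op}(\tau_{ax}w).
\end{equation}
With $Y=\{x\}$ these rules apply to every $w\in V$. For $b\ge3$ they allow us to \emph{relabel}: if $\pi$ is a product of boundedly many transpositions, then $g_{\pi(o)\pi(p)}(\pi w)=g_{op}(w)$ follows from boundedly many equations. (Exchanging $o$ and $p$ themselves takes three uses of \eqref{R}.)

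For distinct $o,p,q\in B$ and $w,w'\in V$, Lemma~\ref{exchange} gives $Q\in V[o,q]$ and $Q'\in V[p,q]$ with $Q-w,\;Q'-w'\in V[o,p]$. Seven equations, all for pairs in $\{o,p,q\}$, give
\begin{align}
g_{op}(w+w')&=g_{oq}(Q+Q')+g_{qp}(Q+Q')=g_{oq}(Q')+g_{qp}(Q)\notag\\
&=g_{op}(Q')+g_{op}(Q)=g_{op}(w')+g_{op}(w).\label{A}
\end{align}

The next lemma runs many derivations on the same games.

\begin{lemma}\label{batch}
Let $Z\subseteq B$ contain disjoint triples $\Pi_t=\{o_t,p_t,q_t\}$, $1\le t\le\ell$, and let $c_t\in V[Z\setminus\{o_t,p_t\}]$. For each $1\le\rho\le s$, let $a_\rho\in B\setminus Z$, and let $x_{1\rho},\dots,x_{\ell\rho}$ be distinct members of $Z$ outside all the triples. Then the identities
\[
g_{o_tp_t}\Big(\sum_{\rho=1}^s\tau_{a_\rho x_{t\rho}}c_t\Big)=s\,g_{o_tp_t}(c_t)=g_{o_tp_t}(s\,c_t),\qquad 1\le t\le\ell,
\]
follow from $O(\ell s)$ fairness equations on $O(\ell+s)$ games.
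\end{lemma}

\begin{proof}
For one $t$, apply \eqref{T} for each $\rho$ with $Y=Z\setminus\{o_t,p_t\}$, and form both sums by \eqref{A} with the triple $\Pi_t$. This derivation has $O(s)$ equations, and its games occupy $O(s)$ positions in a pattern that does not depend on $t$. Keep $\mathbf 0$, $c_t$ and the two final sums. At every other position, replace the game by the sum of the $\ell$ games that occupy this position in the $\ell$ derivations. This leaves $O(\ell+s)$ games.

A derivation merely takes linear combinations of its equations and uses $g(\mathbf 0)=0$. It therefore remains valid if each of its equations is still a fairness equation. So we check that the pair of players in an equation of derivation $t$ is symmetric in the summands added by a derivation $u\ne t$.

All games of derivation $u$ lie in $V[\Pi_t]$, by Lemma~\ref{exchange} and because $a_\rho,x_{u\rho}\notin\Pi_t$. This settles the pairs inside $\Pi_t$. Any other pair lies in $\{o_t,p_t,a_\rho,x_{t\rho}\}$ and occurs in the $\rho$-th use of \eqref{T}. At the two positions of the games $Q$ in that use, the added summand lies in $V[(Z\setminus\{o_u,p_u\})+a_\rho]$, as required. At the position of $\tau_{a_\rho x_{t\rho}}c_t$ the pair does not contain $a_\rho$, and the added summand lies in $V[Z\setminus\{o_u,p_u,x_{u\rho}\}]$. This is again as required, since $x_{t\rho}\neq x_{u\rho}$.
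\end{proof}

\begin{lemma}\label{double}
Let $o,p\in B$ be distinct, and let $X,Y\subseteq B\setminus\{o,p\}$ be disjoint, with $1\le|X|\le|Y|=r$. For any list of at most $b$ games $w\in V[Y]$, there are games $\bar w\in V[X\cup Y]$ such that all the identities $g_{op}(w)=g_{op}(\bar w)$ follow from $O(br)$ fairness equations on $O(b)$ games.
\end{lemma}

\begin{proof}
Write $h=g_{op}$ and $H=\sum_{a\in X,\,x\in Y}\tau_{ax}$. The operator $r|X|I-H=\sum_{a,x}(I-\tau_{ax})$ is a sum of positive semidefinite symmetric operators on $V$, so its kernel is $V[X\cup Y]$. It commutes with the permutations of $Y$ and hence maps $V[Y]$ into itself. Thus $V[Y]$ is the sum of this kernel and the image of $V[Y]$. For each $w$ we can therefore find $\bar w\in V[X\cup Y]$ and $c\in V[Y]$ with
\[
w+Hc=\bar w+r|X|c .
\]
By \eqref{A} it is enough to derive $h(Hc)=h(r|X|c)$. If $r<20$, rules \eqref{T} and \eqref{A} do so with boundedly many equations for each $c$.

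Let $r\ge20$. We handle the games $c$ in groups of at most $\ell=\lfloor r/10\rfloor$. Fix $y\in Y$, and split $Y-y$ into sets $Y_1,Y_2$ of size at least $3\ell$ each. Put
\[
c'=\sum_{a\in X}\tau_{ay}c\in V[Y-y],\qquad U=I+\sum_{x\in Y-y}\tau_{yx}.
\]
Since $\tau_{yx}\tau_{ay}c=\tau_{ax}\tau_{yx}c=\tau_{ax}c$, we have $Uc'=Hc$. Also $U(|X|c)=r|X|c$.

First take $Z=Y+o+p$, and choose disjoint quadruples $\{o_t,p_t,q_t,y_t\}$ in $Z$. Relabel the $t$-th game of the group by a permutation of $Z$ that takes $o,p,y$ to $o_t,p_t,y_t$ and is a product of at most three transpositions. Apply Lemma~\ref{batch} with $a_\rho$ running over $X$ and $x_{t\rho}=y_t$, and relabel back. This gives $h(c')=h(|X|c)$.

Next take $Z=(Y-y)+o+p$, and choose the triples in $Y_2$. Given at most $\ell$ games $z\in V[Y-y]$, relabel the $t$-th by $\tau_{oo_t}\tau_{pp_t}$. Apply Lemma~\ref{batch} with $s=|Y_1|$ and $a_\rho=y$, where $x_{t\rho}$ is member number $t+\rho$ of $Y_1$, counted cyclically. After relabeling back we have $h(\sum_{x\in Y_1}\tau_{yx}z)=|Y_1|h(z)$. Exchanging the roles of $Y_1$ and $Y_2$ and then using \eqref{A}, we get $h(Uz)=r\,h(z)$. We do this for $z=c'$ and for $z=|X|c$, and conclude that
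\[
h(Hc)=r\,h(c')=r\,h(|X|c)=h(r|X|c).
\]
Each group takes $O(r^2)$ equations on $O(r)$ games, and there are $O(b/r)$ groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{games}\textup{(iii)}]
For $b\le3$ use Theorem~\ref{equations}(i). Otherwise fix distinct $o,p\in B$. By relabeling, each of the $b-1$ numbers $g_{ip}(v)$, $i\in B-p$, equals $g_{op}(w)$ for some $w\in V$. Start with a singleton $Y$, for which $V[Y]=V$. Apply Lemma~\ref{double} repeatedly, each time with $X$ as large as possible, and replace $Y$ by $X\cup Y$. After $O(\log b)$ steps all the games $w$ lie in $V[B\setminus\{o,p\}]$. The values of $r$ form a geometric progression, so we have used $O(b^2)$ equations on $O(b\log b)$ games.

For each resulting $w$, Lemma~\ref{exchange} gives $Q\in V[B-o]$ in which $o$ is null and for which $Q-w\in V[o,p]$. By \eqref{basic} and $b-2$ equations, $g(Q)$ vanishes on $B$. One more equation gives $g_{op}(w)=0$. Thus $g_{ip}(v)=0$ for all $i\in B-p$, and \eqref{basic} completes the proof.
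\end{proof}

\subsection{Proofs that settle one game at a time}

The proofs above never compute all the payoffs of their auxiliary games, and this is essential. Call two games with the same quotas \emph{copies} if their diversity-restricted games coincide after null players are added to their communities. Copies have the same arrays $\delta^k$.

A sequence $\Gamma_1,\dots,\Gamma_K$ of games with $m$ communities is \emph{stepwise for community $k$} if the following holds for every $r$. The list (a), together with all fairness equations between copies of members of $\{\Gamma_1,\dots,\Gamma_r\}$, forces $f$ to agree with $DOw$ on the $k$-th community of $\Gamma_r$. The inductions on the number of nonzero dividends in \citet[Theorems 1 and 3]{He} produce such sequences.

\begin{theorem}\label{stepwise}
If $\Gamma_1,\dots,\Gamma_K$ is stepwise for community $k$ and $\Gamma_K=\Gamma$ is generic, then $K\ge\binom{b_k}{t}$ whenever $d_k\le t\le b_k$.
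\end{theorem}

\begin{proof}
Let $F_r$ be the $\mathbb Q$-span of the numbers $\delta^k_S(\Gamma_s)$ with $s\le r$ and $|S|=t$, so that $F_0=0$. Genericity gives $\dim F_K\ge\binom{b_k}t$. We show that $\dim F_r\le\dim F_{r-1}+1$. Put $\eta=\delta^k(\Gamma_r)$. We may assume that $\eta\ne\delta^k(\Gamma_s)$ for all $s<r$.

Join players $i$ and $j$ if some fairness equation for $i,j$ in the $k$-th community links a copy of $\Gamma_r$ to a copy of an earlier game. Call a player \emph{idle} if no $S$ with $\eta_S\ne0$ contains that player. Suppose that two components $C,C'$ of this graph have no idle member. In every game with $\delta^k=\eta$, let $g$ give $1/|C|$ to each member of $C$ and $-1/|C'|$ to each member of $C'$. Let all other payoffs of $g$ be zero. Then $g$ satisfies all equations available at step $r$, and Lemma~\ref{perturb} gives a contradiction. So at most one component has no idle member.

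Modulo $F_{r-1}$, the numbers $\eta_S$ with $|S|=t$ are invariant under the transpositions along edges, and hence under all transpositions within components. If $S$ meets a component with an idle member, then $S$ can be moved to a set containing that member, so $\eta_S\in F_{r-1}$. All other sets $S$ lie in a single component, so their numbers $\eta_S$ agree modulo $F_{r-1}$.
\end{proof}

\section{On Theorem \ref{known2}}

Balanced contributions admits no comparable shortcut. For a generic game, the proof of \citet{He} is optimal up to a constant factor once redundant equations are dropped. Put
\[
\beta=\sum_{k:\,b_k\ge2}\ \sum_{t=d_k}^{b_k}t\binom{b_k}{t}.
\]

\begin{theorem}\label{balanced}
Under \textup{(c)}, every $\Gamma\in GD$ is determined by at most $2\beta$ contribution equations. If $\Gamma$ is generic, then at least $\beta/4$ contribution equations are needed, and they involve at least $\sum_{t=d_k}^{b_k}\binom{b_k}t$ games for each $k$ with $b_k\ge2$. The lower bounds remain true if \textbf{ND} and \textbf{NPOPD} are added to \textup{(c)}.
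\end{theorem}

\begin{proof}
\emph{Upper bound.} We count the equations in the argument of \citet{He}. By \textbf{INDC} we may take $\Gamma$ diverse, and by \textbf{E} and \textbf{ED} the community totals of $g=f-DOw$ are zero. Let $b_k\ge2$. For $S\subseteq B_k$ with $|S|\ge d_k$, let $\Gamma_S$ be the subgame on $(N\setminus B_k)\cup S$. We show by induction on $|S|$ that $g(\Gamma_S)$ is constant on $S$, and hence zero there.

If $|S|=d_k$, add a null player $l$ to $S$ and call the new game $\Gamma^+$. Deleting a member of $S$ from $\Gamma^+$ leaves the zero game. So $2|S|-1$ equations give $g_i(\Gamma^+)-g_i(\Gamma_S)=g_l(\Gamma^+)$ and $g_i(\Gamma^+)=g_j(\Gamma^+)$ for all $i,j\in S$, as required. If $|S|>d_k$, fix $j\in S$. Then $|S|-1$ equations give $g_i(\Gamma_S)-g_j(\Gamma_S)=g_i(\Gamma_{S-j})-g_j(\Gamma_{S-i})=0$ for $i\in S-j$. The total is at most $2\beta$.

\emph{Lower bounds.} Take a set of contribution equations that determines $\Gamma$. Fix $k$ with $b_k\ge2$, a set $S\subseteq B_k$ with $|S|\ge d_k$, and $i\in S$. For a finitely supported array $\eta$ indexed by nonempty sets of players, let $\operatorname{car}(\eta)$ be the union of the sets with nonzero entries. Let $\eta_{-j}$ be $\eta$ with the entries of the sets containing $j$ erased. Let $\eta^S$ be $\delta^k(\Gamma)$ with the entries of the sets not contained in $S$ erased. Since $\Gamma$ is generic, $\operatorname{car}(\eta^S)=S$.

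We claim that some equation contains a term $f_i(\Gamma')$ with $\delta^k(\Gamma')=\eta^S$. Suppose that none does. Define $\Phi(0)=0$ and, by induction on $|\operatorname{car}(\eta)|$,
\[
\sum_{j\in\operatorname{car}(\eta)}\big(\Phi(\eta)-\Phi(\eta_{-j})\big)=[\eta=\eta^S],
\]
where the bracket is $1$ if the statement holds and $0$ otherwise. This is the recursion of \citet{Hart} with another right side. By induction, $\Phi(\eta)\ge0$, with strict inequality exactly when $\eta^S$ arises from $\eta$ by zero or more operations $\eta\mapsto\eta_{-j}$. For a game $\Gamma'$ with $\delta^k(\Gamma')=\eta$ put
\[
g_j(\Gamma')=\Phi(\eta)-\Phi(\eta_{-j})-[\,j=i\text{ and }\eta=\eta^S\,],
\]
and put $g=0$ on games with fewer than $k$ communities. These payoffs vanish outside $\operatorname{car}(\eta)$ and add up to zero, so Lemma~\ref{perturb} applies.

By assumption the last bracket is zero in every term of the given equations. In an equation for players $j,l$ of the $k$-th community, both sides therefore equal $\Phi(\eta)-\Phi(\eta_{-j})-\Phi(\eta_{-l})+\Phi((\eta_{-j})_{-l})$. In an equation for another community, all terms of $g$ vanish. So $DOw+g$ satisfies the given equations. However, $g_i(\Gamma)=\Phi(\delta^k(\Gamma))>0$ if $S\ne B_k$, and $g_i(\Gamma)=1/b_k-1\neq0$ if $S=B_k$. This contradiction proves the claim.

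A term $f_i(\Gamma')$ serves at most one triple $(k,S,i)$, because $k$ is the number of the community of $i$ in $\Gamma'$ and $S=\operatorname{car}(\delta^k(\Gamma'))$. There are $\beta$ triples, and each equation has four terms. For fixed $k$, different sets $S$ require different games $\Gamma'$.
\end{proof}

Finally, take $m=1$ and $d_1=1$. Then \textbf{FD}, \textbf{ED} and \textbf{INDC} are vacuous, all our derivations stay among ordinary TU-games, and all our examples restrict to values for such games. In the upper bound of Theorem~\ref{balanced}, the case $|S|=1$ follows from efficiency alone. We obtain the following bounds for the characterizations of \citet{Brink} and \citet{Myerson}.

\begin{corollary}
Consider the Shapley value of a generic TU-game with $n\ge2$ players.

\textup{(i)} Given efficiency and the null player property, the least number of fairness equations that determine it lies between $\frac12(n-1)^2$ and $(n-1)(4n-7)$.

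\textup{(ii)} The least number of games in such a set of equations is at least $n-1$ and at most $O(n\log n)$. With the null player out property it lies between $n-1$ and $2n+4$.

\textup{(iii)} Given efficiency, the least number of contribution equations that determine it lies between $n2^{n-3}$ and $n2^{n}$.
\end{corollary}

\end{document}
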